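\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Comp}{\mathsf{N}}
\newcommand{\UMD}{\mathsf{U}}
\newcommand{\Lip}{\operatorname{Lip}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Off the Euclidean Track: Sharp first-order complexity\\ of stationary points in $\ell_p$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many gradient evaluations a deterministic method needs to find an $\eps$-stationary point of a high-dimensional nonconvex function with Lipschitz second or third derivatives, when smoothness is measured in an $\ell_p$ norm and the gradient in the dual norm. The Euclidean exponents are $7/4$ and $5/3$. We show that the $\ell_1$ norm has different ones. Once the dimension $d$ is polynomially large, its complexity is $\Theta(\min\{\eps^{-2},\eps^{-5/3}\log^{2/3}d\})$ for Lipschitz Hessians and $\Theta(\min\{\eps^{-2},\eps^{-14/9}\log^{2/3}d\})$ for Lipschitz third derivatives. Thus $\ell_1$ is easier than $\ell_2$ in polynomial dimension, and admits no acceleration in exponential dimension. For every $1<p\le\infty$ we prove that the complexity under Lipschitz third derivatives is $\Theta(\eps^{-5/3})$, with no dependence on $d$. For $p=2$ this removes the logarithm between the published upper and lower bounds. The result extends to Schatten norms, with a loss of one logarithm of the rank for the spectral and nuclear norms. All upper bounds come from a conjugate-direction method whose directions are chosen by an online learner. Conjugacy forces the errors seen by the learner to satisfy a Bessel inequality, and the norm enters only through the regret against such errors.
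\end{abstract}

\section{Introduction}
Many optimizers used in machine learning are steepest descent methods for a norm other than the Euclidean one. Greedy coordinate descent corresponds to the $\ell_1$ norm \citep{nutini}, sign descent to the $\ell_\infty$ norm, and Muon to the spectral norm \citep{pethick}. Their basic guarantee is the same in every norm. If the gradient is $L_1$-Lipschitz and the initial gap is $\Delta$, then $O(\Delta L_1\eps^{-2})$ steps find a point whose gradient has dual norm at most $\eps$.

In the Euclidean norm, smoother objectives allow faster first-order methods. \citet{guilty} obtained $O(\eps^{-7/4}\log(1/\eps))$ for Lipschitz Hessians and $O(\eps^{-5/3}\log(1/\eps))$ for Lipschitz third derivatives. \citet{lilin} removed the first logarithm. Improving on \citet{lowerII}, \citet{zhou} proved that both exponents are optimal for deterministic methods, and noted that the second logarithm remains. The quasi-Newton method of \citet{quasi} has a smaller exponent than $7/4$, at the price of a power of the dimension.

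Transferring these results to another norm by comparing norms also loses a power of the dimension. The convex theory gives reason to expect a real obstruction, since convex acceleration is impossible in high-dimensional $\ell_\infty$ \citep{guzman,contreras} unless the smoothness assumption is strengthened \citep{xie}. This leaves a basic question: \textit{\textbf{How does the first-order complexity of finding stationary points of highly smooth functions depend on the norm?}}

We answer it for all $\ell_p$ norms, up to constant factors. For $1<p\le\infty$ the Euclidean exponents persist. For $p=1$ they improve to $5/3$ and $14/9$, and the dimension enters through a factor $\log^{2/3}d$ that cannot be reduced. When $d$ is exponentially large, this factor cancels the whole gain and greedy coordinate descent is optimal. So no improvement of $\eps^{-2}$ holds uniformly over all norms.

The $\ell_1$ exponents come from a cube-root dependence on a condition number, which has precedents in convex problems. \citet{karmarkar} solve $\ell_1$--$\ell_2$ matrix games with $\widetilde O(\eps^{-2/3})$ matrix-vector products, matching the lower bound of \citet{kornowski} up to logarithms. A rate of $1/T^3$ on the $\ell_1$ ball was proved for convex quadratics by \citet{ouyang}, and up to logarithms for convex functions with Euclidean-Lipschitz gradient by \citet{loginov}; see also \citet{nondual}. We need a solver that accepts indefinite quadratics and has the exact dependence on $d$.

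Our solver minimizes over the span of adaptively chosen directions, as in the early accelerated methods of \citet{ny}. The directions come from an online learner, as in \citet{cutkosky}. The key step is a ridge penalty on the coefficients of these directions. It acts as a trust region in an arbitrary norm, and unlike a norm constraint it keeps successive steps exactly conjugate.

Third-order smoothness creates a second difficulty. On the scale where progress must be made, the quadratic model no longer predicts the gradient to accuracy $\eps$. We correct its error on geometrically shrinking scales, and show that a failed correction reveals a large decrease of the objective at one of three explicit points. The costs of the corrections form a geometric series, so no logarithm appears.

For the lower bounds we use the zero-chain framework of \citet{lowerI,lowerII}, with long quadratic blocks between the nonlinear sites as in \citet{zhou}. The new ingredient is a way of hiding such a chain in $\ell_1^d$ by gradually discarding coordinates.

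\section{Oracle model and sharp rates}
Let $X=(\R^d,\norm{\cdot})$ have dual norm $\norm{\cdot}_*$. Multilinear forms carry the operator norm induced by $\norm{\cdot}$, and $|\cdot|$ is the Euclidean norm. For $k\in\{2,3\}$, let $\mathcal F_k$ be the class of $f\in C^k(X)$ with
\[
f(0)-\inf f\le\Delta,\qquad \Lip(\nabla f)\le L_1,\qquad \Lip(D^kf)\le L_k .
\]
A query at $x$ returns $f(x)$ and $\nabla f(x)$. Let $\Comp_k(X)$ be the least $N$ such that some deterministic algorithm, on every $f\in\mathcal F_k$, queries a point with $\norm{\nabla f(x)}_*\le\eps$ within its first $N$ queries. The algorithm knows the norm and the parameters, and only queries are counted. Define
\[
r=(\eps/L_k)^{1/k},\qquad \kappa=\frac{L_1r}{\eps},\qquad K=\frac{\Delta}{\eps r}.
\]
Steepest descent needs $O(K\kappa)=O(\Delta L_1\eps^{-2})$ queries. We assume $\kappa\ge1$ and $K\ge K_0$ for a universal constant $K_0$. Both hold for all small $\eps$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\asymp_p$ hides constants that depend only on $p$.

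\begin{theorem}[Sharp complexity in the $\ell_1$ norm]\label{thm:one}
Let $k\in\{2,3\}$ and $d\ge(K\kappa)^4$. Then
\[
\Comp_k(\ell_1^d)\asymp K\min\bigl\{\kappa,\ (\kappa\log^2d)^{1/3}\bigr\}.
\]
The upper bound holds for every $d\ge2$.
\end{theorem}

\begin{theorem}[The other $\ell_p$ norms and the Schatten norms]\label{thm:p}
Let $k\in\{2,3\}$ and $1/p+1/q=1$.
\begin{enumerate}
\item[(a)] For each $1<p\le\infty$ there is $C_p$ such that $\Comp_k(\ell_p^d)\asymp_p K\sqrt\kappa$ whenever $d\ge C_p(K\kappa)^{\max\{1,q/2\}}$.
\item[(b)] Let $X$ be the space of $d_1\times d_2$ matrices with the Schatten $p$-norm, where $1\le p\le\infty$, $d_1\le d_2$ and $d_2\ge K\kappa$. Then
\[
K\sqrt\kappa\ \lesssim\ \Comp_k(X)\ \lesssim\ K\sqrt\kappa\,\min\bigl\{\max\{p,q\},\ \log(2d_1)\bigr\}.
\]
\end{enumerate}
The upper bounds hold in every dimension.
\end{theorem}

In the original parameters, the rates are as follows.
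\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Norm & Lipschitz Hessian & Lipschitz third derivative\\
\midrule
$\ell_1$, $\log d\le\kappa$ & $\Delta L_1^{1/3}L_2^{1/3}\eps^{-5/3}\log^{2/3}d$ & $\Delta L_1^{1/3}L_3^{2/9}\eps^{-14/9}\log^{2/3}d$\\[2pt]
$\ell_1$, $\log d\ge\kappa$ & $\Delta L_1\eps^{-2}$ & $\Delta L_1\eps^{-2}$\\[2pt]
$\ell_p$, $1<p\le\infty$ & $\Delta L_1^{1/2}L_2^{1/4}\eps^{-7/4}$ & $\Delta L_1^{1/2}L_3^{1/6}\eps^{-5/3}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}[Meaning of the $\ell_1$ assumptions]
For smooth $f$, the $\ell_1$ constant $L_j$ is the largest absolute value of a partial derivative of order $j+1$. It never exceeds its Euclidean counterpart. Hence the upper bounds of Theorem~\ref{thm:one} also hold for finding $\norm{\nabla f}_\infty\le\eps$ under the usual Euclidean assumptions. They hold as well for any norm whose unit ball is the symmetric convex hull of $d$ atoms, by running the algorithm on the coefficients of the atoms.
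\end{remark}

From now on we replace $f$ by $f(r\,\cdot)/(\eps r)$, so that
\begin{equation}\label{eq:units}
\eps=L_k=1,\qquad L_1=\kappa,\qquad \Delta=K .
\end{equation}

\section{Search directions from a smoothed dual norm}
We first isolate the property of the norm that the algorithm uses. Call $e_1,\dots,e_T\in X^*$ a \emph{Bessel sequence} if
\[
\sum_{t=1}^T\ip{e_t}{x}^2\le\norm{x}^2\qquad\text{for all }x\in X .
\]
By duality, this is the same as $\norm{\sum_tc_te_t}_*\le|c|$ for all $c\in\R^T$. Consider online linear optimization with hints \citep{optimistic}. In round $t$ the learner receives a hint $h_t\in X^*$, plays $u_t$ with $\norm{u_t}\le1$, and then sees the error $e_t\in X^*$ of the hint.

\begin{assumption}[Regret against Bessel errors]\label{ass}
There are $A\ge1$ and $\theta\in[0,1]$ such that, for every $T$, some deterministic learner guarantees
\begin{equation}\label{eq:regret}
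\sum_{t=1}^T\ip{h_t+e_t}{u_t}+\Bigl\|\sum_{t=1}^T(h_t+e_t)\Bigr\|_*\le AT^\theta
\end{equation}
for all hints and all Bessel sequences of errors.
\end{assumption}

At the two ends of the $\ell_p$ scale the learner is explicit. It keeps a momentum $G_t=\sum_{s\le t}(h_s+e_s)$ and the sums $V_{t,i}=\sum_{s\le t}e_{s,i}^2$, and plays
\begin{equation}\label{eq:play}
u_t=-\nabla\Phi_{t-1}(G_{t-1}+h_t).
\end{equation}
Here $\Phi_t$ is a smoothing of the dual norm:
\begin{align}
X=\ell_1^d:\qquad&\Phi_t(G)=2\log\sum_i2\cosh(G_i/2)\exp(-V_{t,i}/4),\label{eq:phi1}\\
X=\ell_\infty^d:\qquad&\Phi_t(G)=\sum_i\sqrt{G_i^2+V_{t,i}+d^{-2}}.\label{eq:phiinf}
\end{align}
The first choice is the optimistic exponentiated gradient method of \citet{steinhardt}. The second is a form of AdaGrad \citep{adagrad} built on the diagonal case of the hyperbolic smoothing of the nuclear norm \citep{jiang,mustafi}.

For other norms we use martingales, following \citet{zigzag}. For $1<q<\infty$, the UMD constant $\UMD_q(X^*)$ is the least $C$ such that
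\[
\Bigl\|\sum_{s=1}^T\xi_s(Y_s-Y_{s-1})\Bigr\|_{L^q}\le C\,\norm{Y_T-Y_0}_{L^q}
\]
for all finite $X^*$-valued martingales $Y$ and all signs $\xi_s$.

\begin{proposition}[Three regret bounds]\label{prop:regret}
Assumption~\ref{ass} holds in the following cases.
\begin{enumerate}
\item[(a)] $X=\ell_1^d$, with $A=3\log(2d)$ and $\theta=0$.
\item[(b)] $X=\ell_\infty^d$, with $A=13$ and $\theta=1/2$.
\item[(c)] Any $X$ and any $1<q<\infty$, with $A=2\UMD_q(X^*)$ and $\theta=1/2$.
\end{enumerate}
\end{proposition}

\begin{remark}[Why $\ell_1$ is special]
In $\ell_1^d$ the Bessel condition says that each coordinate has total squared error at most one. The learner competes with only $2d$ vertices, so its regret does not grow with $T$. In a high-dimensional Euclidean space, orthonormal errors force regret $\sqrt T$.
\end{remark}

\section{Ridge conjugate directions for the quadratic model}
Let $Q(s)=\ip{g}{s}+\frac12H[s,s]$, where $H$ is symmetric and possibly indefinite. We view $H$ also as a map $X\to X^*$, and access it through products $Hu$. Let $\Lambda\ge\max\{1,\norm H\}$, and set
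\[
T=\bigl\lceil(A^2\Lambda)^{1/(3-2\theta)}\bigr\rceil,\qquad \nu=8T,\qquad \sigma=\sqrt{10\Lambda/T},\qquad g_0=g .
\]
In iteration $t$ we give the learner the hint $g_{t-1}/\sigma$, receive $u_t$, and compute $Hu_t$. Writing $Uc=\sum_ic(i)u_i$, we then put
\begin{equation}\label{eq:ridge}
c_t=\operatorname*{argmin}_{c\in\R^t}\Bigl\{Q(Uc)+\frac\nu2|c|^2\Bigr\},\qquad x_t=Uc_t,\qquad g_t=g+Hx_t .
\end{equation}
The iteration is \emph{short} if the minimum in \eqref{eq:ridge}, which starts at $0$, decreases by at most $1/T$. After a short iteration the learner receives the error $(g_t-g_{t-1})/\sigma$. After any other iteration we cancel the learner's round, but keep $u_t$ among the directions. We stop after $T$ short iterations and return the average of their points $x_t$. Three tests, stated in Appendix~\ref{app:quad}, may stop the method earlier with a descent step.

\begin{proposition}[Descent or a small residual]\label{prop:quad}
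Under Assumption~\ref{ass}, the method uses at most $2T$ products. It returns $s$ with $\norm s\le1$, and reports one of the following outcomes, which then holds:
\begin{itemize}
\item[(D)] $Q(s)\le-1$;
\item[(N)] $\norm{g+Hs}_*\le9$, $H[s,s]\le2$ and $Q(s)\le0$.
\end{itemize}
\end{proposition}

\textbf{Where the exponent comes from.} The steps of \eqref{eq:ridge} are conjugate, and a short step carries energy $O(1/T)$. Bessel's inequality then bounds the \emph{sum} of the squared gradient increments, in any fixed unit direction, by $O(\Lambda/T)$. The average gradient therefore has norm $O(1+\sqrt\Lambda\,AT^{\theta-3/2})$. This gives $T\asymp A\sqrt\Lambda$ for $\theta=1/2$ and $T\asymp(A^2\Lambda)^{1/3}$ for $\theta=0$.

\section{From quadratic models to stationary points}
Products with the Hessian can be simulated by differences of gradients. For $k=2$, one call to the quadratic solver then either finds a stationary point or lowers $f$ by a constant.

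For $k=3$, a step $s$ with outcome (N) leaves a gradient close to $\frac12D^3f(x)[s,s]$, which need not be small. We measure this term by a second difference of gradients, as \citet{nesterov} does for convex problems, and call the solver again to cancel it within a smaller radius. Suppose that this call returns a descent step for its model. The step is too short to give a constant decrease by itself. However, it shows that moving along its direction $y$ lowers the curvature along the direction $v$ of $s$. We exploit this through the average
\[
\tfrac14f(x+y+av)+\tfrac14f(x+y-av)+\tfrac12f(x-y).
\]
Its Taylor expansion has no linear term, and its only cubic term is $\frac{a^2}4D^3f(x)[v,v,y]$. This is a two-direction analogue of the asymmetric negative-curvature step of \citet{guilty}.

\begin{theorem}[Upper bound in a general norm]\label{thm:upper}
Under Assumption~\ref{ass}, for $k\in\{2,3\}$,
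\[
\Comp_k(X)\lesssim K\,(A^2\kappa)^{1/(3-2\theta)} .
\]
\end{theorem}

\section{Hidden chains and matching lower bounds}
Fix integers $m\ge2$ and $n\ge1$, and let $N=mn$. The indices $0,n,\dots,mn$ are called \emph{nodes}. For $0\le j\le m-1$ define the hat vector $\chi^j\in\R^{N+1}$ by $\chi^j_t=(1-|t-jn|/n)_+$, where $0\le t\le N$.

We say that $X$ \emph{hides an $(m,n)$-chain} if there is a rule with the following property. It receives points $x^0,\dots,x^N$ one at a time, and after $x^t$ it outputs $\phi_t\in X^*$ vanishing on $x^0,\dots,x^t$. Whatever the points are, the map $Zx=(\ip{\phi_t}{x})_{t=0}^N$ satisfies:
\begin{itemize}
\item[(H1)] $n\sum_{t=1}^N\ip{\phi_t-\phi_{t-1}}{x}^2\le10^3\kappa\norm x^2$ for all $x$;
\item[(H2)] $\sum_{j=0}^m\ip{\phi_{jn}}{x}^2\le\norm x^2$ for all $x$;
\item[(H3)] each $\chi^j$ equals $Zx$ for some $x$ with $\norm x\le4$.
\end{itemize}
Conditions (H1) and (H2) make the hard function smooth, and (H3) keeps its gradient large.

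\begin{proposition}[A hidden chain is hard]\label{prop:chain}
There is a universal constant $C_0\ge10^3$ with the following property. If $m=\lfloor K/C_0\rfloor\ge2$ and $X$ hides an $(m,n)$-chain, then $\Comp_k(X)>(m-1)n$ for $k\in\{2,3\}$.
\end{proposition}

We take $K_0=2C_0$ and keep this value of $m$. A subspace of $X^*$ is \emph{$2$-Euclidean} if it carries a Euclidean norm with $\frac12|\phi|\le\norm\phi_*\le|\phi|$.

\begin{proposition}[Two ways to hide a chain]\label{prop:hide}
The space $X$ hides an $(m,n)$-chain in each of the following cases.
\begin{enumerate}
\item[(a)] $X=\ell_1^d$ with $d\ge(K\kappa)^4$, and $n=\lceil\min\{\kappa,(\kappa\log^2d)^{1/3}\}\rceil$.
\item[(b)] $X^*$ has a $2$-Euclidean subspace of dimension at least $K\kappa$, and $n=\lceil\sqrt\kappa\rceil$.
\end{enumerate}
\end{proposition}

For $X=\ell_2^d$, part (b) recovers the bound of \citet{zhou}. In part (a), each query removes about a fraction $\beta$ of the coordinates that could still carry the solution. The chain is smooth enough if $n/\beta^2\lesssim\kappa$, and some coordinates survive if $\beta n\lesssim\log d$. Together these allow $n^3\asymp\kappa\log^2d$.

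\begin{remark}[More smoothness does not help]\label{rem:more}
For $k=3$, the hard function satisfies $\Lip(D^if)\le c_iL_1^{(3-i)/2}L_3^{(i-1)/2}$ for every $i\ge2$, in the original units, where $c_i$ depends only on $i$. These bounds do not depend on $\eps$. Hence the exponents $14/9$ and $5/3$ remain optimal under any finite number of further Lipschitz assumptions on the derivatives.
\end{remark}

\section{Conclusion}
The deterministic first-order complexity of stationary points under higher-order smoothness is now known, up to constants, in every high-dimensional $\ell_p$ norm. It is $K\sqrt\kappa$ for $p>1$, and $K\min\{\kappa,(\kappa\log^2d)^{1/3}\}$ for $p=1$. One conjugate-direction method attains all the accelerated rates, and its analysis uses the norm only through a regret bound.

\newpage
\appendix
\section{Technical appendices}

\subsection{Proof of Proposition~\ref{prop:regret}}
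The potentials \eqref{eq:phi1} and \eqref{eq:phiinf} are convex and $1$-Lipschitz for the dual norm, so \eqref{eq:play} gives $\norm{u_t}\le1$. Suppose that numbers $\eta_t$ satisfy
\begin{equation}\label{eq:stab}
\Phi_t(G+e_t)\le\Phi_{t-1}(G)+\ip{e_t}{\nabla\Phi_{t-1}(G)}+\eta_t\qquad\text{for all }G .
\end{equation}
By convexity, $\Phi_{t-1}(G_{t-1}+h_t)\le\Phi_{t-1}(G_{t-1})-\ip{h_t}{u_t}$. Taking $G=G_{t-1}+h_t$ in \eqref{eq:stab} and summing over $t$ gives
\begin{equation}\label{eq:tele}
\sum_t\ip{h_t+e_t}{u_t}+\Phi_T(G_T)\le\Phi_0(0)+\sum_t\eta_t .
\end{equation}

\paragraph{Part (a).} The Bessel condition gives $V_{T,i}\le1$, so $|e_{t,i}|\le1$. The inequality $\exp(z-z^2)\le1+z$ holds for $|z|\le1/2$. Applying it with $z=\pm e_{t,i}/2$ yields
\[
\exp\bigl(\Phi_t(G+e_t)/2\bigr)\le\exp\bigl(\Phi_{t-1}(G)/2\bigr)\bigl(1+\tfrac12\ip{e_t}{\nabla\Phi_{t-1}(G)}\bigr).
\]
Hence \eqref{eq:stab} holds with $\eta_t=0$. Also $\Phi_T(G)\ge\norm G_\infty-1/2$ and $\Phi_0(0)=2\log(2d)$. By \eqref{eq:tele}, the regret is at most $2\log(2d)+1/2\le3\log(2d)$.

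\paragraph{Part (b).} For real $z,e$ and $v>0$,
\begin{align*}
\sqrt{(z+e)^2+v+e^2}-\sqrt{z^2+v}-\frac{ze}{\sqrt{z^2+v}}
&\le\min\Bigl\{\frac{e^2}{\sqrt v},\,3|e|\Bigr\}\\
&\le\frac{4e^2}{\sqrt{v+e^2}}\le8\bigl(\sqrt{v+e^2}-\sqrt v\bigr).
\end{align*}
The two terms of the minimum come from concavity of the square root and from the triangle inequality. So \eqref{eq:stab} holds with $\sum_t\eta_t\le8\sum_i\sqrt{V_{T,i}}$. For independent random signs $\xi_t$, Khintchine's inequality and the Bessel condition give
\[
\sum_i\sqrt{V_{T,i}}\le\sqrt2\,\E\Bigl\|\sum_t\xi_te_t\Bigr\|_1\le\sqrt{2T}.
\]
Since $\Phi_T(G)\ge\norm G_1$ and $\Phi_0(0)=1$, the regret is at most $1+8\sqrt{2T}\le13\sqrt T$.

\paragraph{Part (c).} For a Bessel prefix $e_{1:t}$ define
\[
\Phi_t(G;e_{1:t})=\sup\,\E\Bigl\|G+\sum_{s>t}(e_s-\E_{s-1}e_s)\Bigr\|_* .
\]
The supremum is over finitely supported random continuations for which $e_{1:T}$ is always a Bessel sequence, and $\E_s$ conditions on $e_{1:s}$. This function is finite and $1$-Lipschitz in $G$, and $\Phi_T=\norm\cdot_*$.

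Fix $G$, $h$ and $e_{1:t-1}$. Let $e$ range over the vectors that keep the prefix Bessel, and let $P$ range over finitely supported laws of such vectors. The minimax theorem of \citet{fan} applies to a payoff that is affine in both variables and continuous in the one that ranges over a compact convex set. It gives
\begin{align*}
&\min_{\norm u\le1}\sup_e\bigl\{\ip{h+e}{u}+\Phi_t(G+h+e;e_{1:t-1},e)\bigr\}\\
&\qquad=\sup_P\bigl\{-\norm{h+\E e}_*+\E\,\Phi_t(G+h+e;e_{1:t-1},e)\bigr\}\\
&\qquad\le\sup_P\E\,\Phi_t(G+e-\E e;e_{1:t-1},e)\le\Phi_{t-1}(G;e_{1:t-1}).
\end{align*}
The last step attaches a nearly optimal continuation to each value of $e$. A learner that plays a minimizing $u$ in every round therefore has regret at most $\Phi_0(0)$.

To bound $\Phi_0(0)$, fix a random Bessel sequence. For signs $\xi$ put $Y^\xi_s=\E_s\sum_t\xi_te_t$. Then $\norm{Y^\xi_T-Y^\xi_0}_*\le2\sqrt T$ always. Averaging over uniform $\xi$ gives
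\[
\sum_s(e_s-\E_{s-1}e_s)=\E_\xi\sum_s\xi_s(Y^\xi_s-Y^\xi_{s-1}).
\]
Hence $\Phi_0(0)\le2\UMD_q(X^*)\sqrt T$. \qed

\subsection{Proof of Proposition~\ref{prop:quad}}\label{app:quad}
We pad coefficient vectors with zeros, so that $\R^1\subset\R^2\subset\cdots$. For $c,c'\in\R^t$ with $t\le2T$, define
\[
M[c,c']=H[Uc,Uc']+\nu\,c\cdot c' .
\]
This form is known from $Hu_1,\dots,Hu_t$. By Cauchy--Schwarz, $\norm{Uc}^2\le2T|c|^2=\frac\nu4|c|^2$.

Call $v\ne0$ a \emph{witness} if $H[v,v]\le-2\norm v^2$. Given a witness, we return $s=\pm v/\norm v$, with the sign chosen so that $\ip gs\le0$. Then (D) holds. In each iteration we run the following three tests before giving any error to the learner.

\paragraph{Test 1: $M[c,c]\ge\frac\nu2|c|^2$ on $\R^t$.} If it fails at $c$, then $H[Uc,Uc]<-\frac\nu2|c|^2\le-2\norm{Uc}^2$, so $Uc$ is a witness. If it passes, then \eqref{eq:ridge} is well defined and
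\begin{equation}\label{eq:trust}
\norm{Uc}^2\le\tfrac12M[c,c].
\end{equation}
Let $w_1,\dots,w_t$, with $w_i\in\R^i$, be the Gram--Schmidt orthonormalization of the standard basis with respect to $M$. Put $a_i=HUw_i$ and $\alpha_i=-\ip g{Uw_i}$. Then
\[
c_t=\sum_{i\le t}\alpha_iw_i,\qquad g_t-g_{t-1}=\alpha_ta_t,
\]
and the minimum in \eqref{eq:ridge} equals $-\frac12\sum_{i\le t}\alpha_i^2$. Thus iteration $t$ is short exactly when $\alpha_t^2\le2/T$.

\paragraph{Test 2: $\sum_{i\le t}\ip{a_i}{x}^2\le5\Lambda$ whenever $\norm x\le1$.} If it fails at $x$, let $c=\sum_i\ip{a_i}{x}w_i$ and $v=x-Uc$. Then $H[x,Uc]=M[c,c]=\sum_i\ip{a_i}x^2>5\Lambda$, and so
\[
H[v,v]=H[x,x]-M[c,c]-\nu|c|^2\le-4-\nu|c|^2 .
\]
Since $\norm v^2\le2+\frac\nu2|c|^2$, the vector $v$ is a witness.

\paragraph{Test 3: $E:=\sum_{i\le t}\alpha_i^2\le2$.} If it fails, let $\lambda=\sqrt{2/E}<1$ and $s=\lambda x_t$. By \eqref{eq:trust}, $\norm s\le1$. Moreover,
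\[
Q(s)\le-(\lambda-\lambda^2/2)E\le-\lambda E/2\le-1,
\]
so we return $s$ with outcome (D).

\paragraph{The case where all tests pass.} By Test~3, fewer than $T$ iterations fail to be short. So the method stops within $2T$ iterations. Let $I$ be the set of its $T$ short iterations. By Test~2,
\[
\sum_{t\in I}\ip{g_t-g_{t-1}}{x}^2\le\frac2T\cdot5\Lambda\norm x^2=\sigma^2\norm x^2 .
\]
The rounds that were not cancelled therefore form a play of the online game with Bessel errors. Hence \eqref{eq:regret} gives
\begin{equation}\label{eq:avg}
\Bigl\|\sum_{t\in I}g_t\Bigr\|_*\le\sigma AT^\theta-\sum_{t\in I}\ip{g_t}{u_t}.
\end{equation}
Optimality of $c_t$ in its last coordinate reads $\ip{g_t}{u_t}=-\nu c_t(t)=-\nu\alpha_tw_t(t)$. Test~1 gives $|w_t|^2\le2/\nu$. For $t\in I$ it follows that $|\ip{g_t}{u_t}|\le\sqrt{2\nu}\,|\alpha_t|\le\sqrt{32}$. By \eqref{eq:avg}, the output $s=\frac1T\sum_{t\in I}x_t$ satisfies
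\[
\norm{g+Hs}_*\le\sqrt{10\Lambda}\,AT^{\theta-3/2}+\sqrt{32}\le\sqrt{10}+\sqrt{32}<9 .
\]
Finally, $s=U\bar c$ with $\bar c=\sum_i\lambda_i\alpha_iw_i$ for some $\lambda_i\in[0,1]$. Thus $H[s,s]\le M[\bar c,\bar c]\le2$, and $\norm s\le1$ by \eqref{eq:trust}. Also $Q(s)\le\sum_i(\lambda_i^2/2-\lambda_i)\alpha_i^2\le0$. This is outcome (N). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We use the units \eqref{eq:units} and write $\omega=1/(3-2\theta)\in[1/3,1]$.

\begin{lemma}[The solver with a gradient oracle]\label{lem:solve}
Let $x\in X$, $b\in X^*$ and $\rho,\delta>0$. Put $H=D^2f(x)$ and $Q(s)=\ip bs+\frac12H[s,s]$. There is a procedure $\textsc{Solve}(x,b,\rho,\delta)$ that makes $O\bigl((A^2(1+\kappa\rho/\delta))^\omega\bigr)$ queries and returns $s$ with $\norm s\le\rho$, together with one of two outcomes:
\begin{itemize}
\item[(D)] $Q(s)\le-\delta\rho/2$;
\item[(N)] $\norm{b+Hs}_*\le10\delta$, $H[s,s]\le3\delta\rho$ and $Q(s)\le\delta\rho$.
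\end{itemize}
\end{lemma}

\begin{proof}
We simulate exact products with a symmetric form $\widetilde H$ close to $H$. Maintain a Euclidean orthonormal basis $o_1,o_2,\dots$ of the span of the requested vectors. When $o_j$ is added, compute
\[
y_j=\frac{\nabla f(x+\tau o_j)-\nabla f(x-\tau o_j)}{2\tau},\qquad\text{so that}\qquad\norm{y_j-Ho_j}_*\le\tau^{k-1}\norm{o_j}^k .
\]
Define $\widetilde H[o_j,v]=\ip{y_j}v$ for $v$ orthogonal to $o_1,\dots,o_{j-1}$, and $\widetilde H[o_j,o_i]=\widetilde H[o_i,o_j]$ for $i<j$. This determines $\widetilde Ho_j$. After the last request, set $\widetilde H=H$ on the orthogonal complement of the basis.

All answers are exact products with $\widetilde H$. In an orthonormal basis extending $(o_j)$, every entry of $\widetilde H-H$ is at most $\tau^{k-1}$ times a constant depending only on $X$. So $\tau$ can be fixed in advance to ensure $\norm{\widetilde H-H}\le\delta/\rho$.

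Apply Proposition~\ref{prop:quad} to $b/\delta$ and $\rho\widetilde H/\delta$ with $\Lambda=1+\kappa\rho/\delta$, and multiply its output by $\rho$. Replacing $\widetilde H$ by $H$ changes $Hs$ by at most $\delta$ and $H[s,s]$ by at most $\delta\rho$. This gives the two outcomes.
\end{proof}

We describe an \emph{epoch} that starts at a point $x_0$ and makes $O((A^2\kappa)^\omega)$ queries. Among them is either a point with $\norm{\nabla f}_*\le1$ or a point with value at most $f(x_0)-10^{-6}$. The first epoch starts at $0$, and each later one starts at the queried point of lowest value. There are then at most $10^6K+1$ epochs, which proves the theorem.

\subsubsection*{The epoch for $k=2$}
Call $\textsc{Solve}(x_0,\nabla f(x_0),1/5,1/20)$ and query $x_0+s$. By Taylor's theorem, outcome (N) gives $\norm{\nabla f(x_0+s)}_*\le\frac12+\frac1{50}<1$. Outcome (D) gives $f(x_0+s)-f(x_0)\le-\frac1{200}+\frac1{750}<-10^{-6}$.

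\subsubsection*{The epoch for $k=3$}
Set $J=\lfloor\log_4\kappa\rfloor$, $b_0=\nabla f(x_0)$, and
\[
\rho_j=10^{-3}\,4^{-j},\qquad \delta_j=\tfrac1{50}\,2^{-j},\qquad \gamma_j=\delta_j/\rho_j=20\cdot2^j .
\]
In stage $j=0,\dots,J$, let $s_j$ be the output of $\textsc{Solve}(x_j,b_j,\rho_j,\delta_j)$, and let $v_j=s_j/\rho_j$.
\begin{itemize}
\item On outcome (N), query $x_j\pm v_j$, $x_j\pm2v_j$ and $x_j\pm s_j$. Continue with
\[
x_{j+1}=x_j+s_j,\qquad b_{j+1}=\tfrac12\bigl(\nabla f(x_j+s_j)+\nabla f(x_j-s_j)\bigr)-\nabla f(x_j).
\]
\item On outcome (D) with $j=0$, query $x_0+s_0/2$ and $x_0-s_0$, and end the epoch.
\item On outcome (D) with $j\ge1$, query $x_j+v_j\pm\sqrt{8\rho_{j-1}}\,v_{j-1}$ and $x_j-v_j$, and end the epoch.
\end{itemize}
For $j\le J$ we have $1+\kappa/\gamma_j\le2\kappa2^{-j}$. So the epoch makes $\sum_jO((A^2\kappa2^{-j})^\omega)=O((A^2\kappa)^\omega)$ queries.

Assume that every point queried in the epoch has value greater than $f(x_0)-10^{-6}$. We show that all stages have outcome (N) and that $\norm{\nabla f(x_{J+1})}_*\le1$. Write $H_j=D^2f(x_j)$ and $S_j=D^3f(x_j)$, and let $Q_j$ be the model of stage $j$. Since $L_3=1$,
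\begin{align}
\bigl|f(x_j+z)-f(x_j)-\ip{\nabla f(x_j)}z-\tfrac12H_j[z,z]-\tfrac16S_j[z,z,z]\bigr|&\le\tfrac1{24}\norm z^4,\label{eq:t0}\\
\bigl\|\nabla f(x_j+z)-\nabla f(x_j)-H_jz-\tfrac12S_j[z,z]\bigr\|_*&\le\tfrac16\norm z^3.\label{eq:t1}
\end{align}

\paragraph{Step (i): $b_j$ tracks the gradient.} Apply \eqref{eq:t1} at $x_i$ with $z=\pm s_i$ and subtract. This gives
\[
\norm{\nabla f(x_{i+1})-\nabla f(x_i)-H_is_i-b_{i+1}}_*\le\rho_i^3/6 .
\]
Summing over $i<j$ and using (N), whenever $x_j$ is defined we have
\begin{equation}\label{eq:track}
\norm{\nabla f(x_j)-b_j}_*\le\sum_{i<j}\bigl(\norm{b_i+H_is_i}_*+\rho_i^3/6\bigr)\le\tfrac25+\rho_0^3\le\tfrac12 .
\end{equation}

\paragraph{Step (ii): consequences of outcome (N).} We prove by induction that $f(x_j)\le f(x_0)+\sum_{i<j}\rho_i$. Given this bound at $j$, every queried point has value greater than $f(x_j)-2$. Suppose that stage $j$ has outcome (N), so that $H_j[v_j,v_j]\le3\gamma_j$. By \eqref{eq:t0},
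\[
-2\le\tfrac23f(x_j\pm v_j)+\tfrac13f(x_j\mp2v_j)-f(x_j)\le H_j[v_j,v_j]\mp\tfrac13S_j[v_j,v_j,v_j]+\tfrac14 .
\]
Hence $|S_j[v_j,v_j,v_j]|\le9\gamma_j+\frac{27}4\le10\gamma_j$. Expanding the Hessian at $x_j$ now gives
\begin{equation}\label{eq:curv}
H_{j+1}[v_j,v_j]\le3\gamma_j+10\rho_j\gamma_j+\rho_j^2/2\le4\gamma_j .
\end{equation}
Also, by \eqref{eq:t0} and \eqref{eq:track},
\[
f(x_{j+1})-f(x_j)\le\tfrac12\rho_j+Q_j(s_j)+\tfrac53\gamma_j\rho_j^3+\tfrac1{24}\rho_j^4\le\rho_j ,
\]
which completes the induction.

\paragraph{Step (iii): outcome (D) is impossible at $j=0$.} Otherwise \eqref{eq:t0} would give
\[
\tfrac89f(x_0+s_0/2)+\tfrac19f(x_0-s_0)-f(x_0)\le\tfrac13Q_0(s_0)+\tfrac1{24}\rho_0^4\le-\tfrac16\delta_0\rho_0+\tfrac1{24}\rho_0^4<-10^{-6},
\]
because the cubic terms cancel. This contradicts our assumption.

\paragraph{Step (iv): outcome (D) is impossible at $j\ge1$.} Write $v=v_{j-1}$, $y=v_j$, $\rho=\rho_{j-1}=4\rho_j$ and $a=\sqrt{8\rho}\le1$. By \eqref{eq:t1} at $x_{j-1}$ and the bound $\norm{S_j-S_{j-1}}\le\rho$,
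\[
\bigl\|b_j-\tfrac12\rho^2S_j[v,v]\bigr\|_*\le\tfrac23\rho^3 .
\]
Dividing (D) by $\rho_j^2$ therefore gives
\begin{equation}\label{eq:fail}
2\rho\,S_j[v,v,y]+\tfrac12H_j[y,y]\le-\tfrac12\gamma_j+3\rho^2 .
\end{equation}
By \eqref{eq:curv}, $H_j[v,v]\le4\gamma_{j-1}=2\gamma_j$. Using \eqref{eq:t0} and then \eqref{eq:fail}, we obtain
\begin{align*}
&\tfrac14f(x_j+y+av)+\tfrac14f(x_j+y-av)+\tfrac12f(x_j-y)-f(x_j)\\
&\qquad\le\tfrac12H_j[y,y]+\tfrac{a^2}4S_j[v,v,y]+\tfrac{a^2}4H_j[v,v]+\tfrac23\\
&\qquad\le-\tfrac12\gamma_j+3\rho^2+4\rho\gamma_j+\tfrac23<-2 .
\end{align*}
This contradicts Step (ii).

\paragraph{Step (v): the last point is stationary.} All stages thus have outcome (N). Since $\nabla f$ is $\kappa$-Lipschitz, $\norm{b_{J+1}}_*\le\kappa\rho_J\le4\rho_0$. By \eqref{eq:track}, the queried point $x_{J+1}$ satisfies $\norm{\nabla f(x_{J+1})}_*\le1$. \qed

\subsection{Proof of Proposition~\ref{prop:chain} and Remark~\ref{rem:more}}
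Let $R=1$ if $k=2$, and $R=\sqrt\kappa$ if $k=3$. We use a multiple of the potential of \citet{lowerII}:
\[
\psi(y)=\frac{300\,y^2(1-y)}{1+y^2/R^2},\qquad \Upsilon(y)=\int_y^1\psi(t)\,dt .
\]
We have $\Upsilon\ge0$, $\Upsilon(0)\le25$ and $\psi(0)=0$. Also $\psi\ge0$ on $(-\infty,1]$, and $\psi\ge300/130>2$ on $(-\infty,-\frac18]\cup[\frac18,\frac12]$. With $u=y/R$ we can write $\psi(y)=300(R^2u^2-R^3u^3)/(1+u^2)$. Hence
\begin{equation}\label{eq:ups}
\norm{\Upsilon^{(i+1)}}_\infty\le c_iR^{3-i}\qquad(i\ge1),
\end{equation}
where $c_i$ depends only on $i$. For $z\in\R^{N+1}$ define
\[
F(z)=\frac12(z_0-1)^2+\frac n2\sum_{t=1}^N(z_t-z_{t-1})^2+\sum_{j=0}^m\Upsilon(z_{jn}).
\]
Then $F\ge0$ and $F(0)\le40m$.

\begin{lemma}[An unfinished chain has a large gradient]\label{lem:hat}
If $z_{(m-1)n}=z_{mn}=0$, then $\ip{\nabla F(z)}{\chi^j}<-1/8$ for some $0\le j\le m-1$.
\end{lemma}

\begin{proof}
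Put $y_j=z_{jn}$ and $y_{-1}=1$. The sums over each block telescope, so
\[
\ip{\nabla F(z)}{\chi^j}=2y_j-y_{j-1}-y_{j+1}-\psi(y_j).
\]
If the claim fails, then
\begin{equation}\label{eq:rec}
y_{j-1}\le2y_j-y_{j+1}-\psi(y_j)+\tfrac18\qquad(0\le j\le m-1).
\end{equation}
The minimum of $y_{-1},\dots,y_m$ is attained at some $0\le j\le m-1$. There \eqref{eq:rec} gives $\psi(y_j)\le1/8$. Hence every $y_i$ exceeds $-1/8$.

Now let $j$ be the last index with $y_j\ge1/8$, so that $-1\le j\le m-2$. Applying \eqref{eq:rec} at $j+1$ gives $y_j\le1/2$. Thus $j\ge0$ and $\psi(y_j)\ge2$. Applying \eqref{eq:rec} at $j$ gives $y_{j-1}\le1+\frac18-2+\frac18<-\frac18$, a contradiction.
\end{proof}

Let $f(x)=32B\,F(Zx/B)$, where $B\ge1$ is a universal constant chosen below. By (H1), (H2), \eqref{eq:ups} and Cauchy--Schwarz,
\begin{equation}\label{eq:lips}
\Lip(\nabla f)\le\frac{32}B\bigl(1+10^3\kappa+c_1R^2\bigr),\qquad \Lip(D^if)\le\frac{32c_iR^{3-i}}{B^i}\quad(i\ge2).
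\end{equation}
Since $R^2\le\kappa$ and $R^{3-k}=1$, a large $B$ ensures $\Lip(\nabla f)\le\kappa$ and $\Lip(D^kf)\le1$. With $C_0=1280B$, the initial gap is at most $C_0m\le K$. So $f\in\mathcal F_k$.

Run any deterministic algorithm, and pass its queries $x^0,x^1,\dots$ to the hiding rule. If the algorithm stops, continue with zero queries. At $z=Zx^t/B$ we have $z_s=0$ for all $s\ge t$, whatever the later queries are. Since $\psi(0)=0$, it follows that $\partial_sF(z)=0$ for $s>t$. Therefore $f(x^t)$ and $\nabla f(x^t)$ depend only on $\phi_0,\dots,\phi_t$, and each query can be answered consistently with the final $f$.

For $t\le(m-1)n$, Lemma~\ref{lem:hat} and (H3) give $\norm{\nabla f(x^t)}_*>32\cdot\frac18\cdot\frac14=1$. This proves the proposition.

Returning to the original units multiplies $\Lip(D^if)$ by $\eps r^{-i}$. For $k=3$ we have $\eps r^{-i}\kappa^{(3-i)/2}=L_1^{(3-i)/2}L_3^{(i-1)/2}$, so \eqref{eq:lips} gives the bounds in Remark~\ref{rem:more}. Any finite list of further Lipschitz conditions is met by decreasing $L_1$ and $L_3$ by a common factor independent of $\eps$. \qed

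\subsection{Proof of Proposition~\ref{prop:hide}}
\paragraph{Part (a): the rule.} Let $\beta=\min\{1/2,(\log d)/(6n)\}$. Split the indices into blocks $I_0=\{0\}$ and $I_j=\{(j-1)n+1,\dots,jn\}$ for $1\le j\le m$. Give each block its own group of $\lfloor d/(m+1)\rfloor\ge d/(4m)$ coordinates of $\R^d$. At the start of a block, the set $\Omega$ of \emph{live} coordinates is its whole group.

At index $t$, put $\beta_t=1/2$ if $t$ is a node, and $\beta_t=\beta$ otherwise. For $w\in[0,1]^\Omega$, let $\phi(w)$ have entries $1-w_i/\beta_t$ on $\Omega$ and $0$ elsewhere. Consider the polytope of all $w\in[0,1]^\Omega$ with
\[
\sum_{i\in\Omega}\phi(w)_i=0,\qquad \ip{\phi(w)}{x^s}=0\quad(0\le s\le t).
\]
It contains the constant vector $\beta_t$, so it has a vertex $w$. Output $\phi_t=\phi(w)$, and replace $\Omega$ by $\{i\in\Omega:w_i=0\}$.

\paragraph{Some coordinates survive.} The polytope is defined by at most $N+2$ equations, so a vertex has at most $N+2$ fractional entries. This is the rounding argument of \citet{beck}. Since $\sum_iw_i=\beta_t|\Omega|$, at most $\beta_t|\Omega|+N+2$ coordinates are removed. As long as $|\Omega|\ge2(N+2)/\beta$, the surviving fraction is therefore at least $1-\frac32\beta_t\ge\exp(-3\beta_t)$.

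Over one block, these factors multiply to at least $\exp(-3\beta n-3/2)\ge1/(5\sqrt d)$. We have $n\le2\kappa$, $1/\beta\le6n$ and $\sqrt d\ge K^2\kappa^2\ge10^6m^2\kappa^2$. By induction, the bound
\[
|\Omega|\ge\frac{\sqrt d}{20m}\ge96m\kappa^2\ge\frac{2(N+2)}\beta
\]
holds before and after every step. In particular, $\Omega$ is never empty.

\paragraph{Conditions (H1) and (H2).} By convexity, it suffices to check them when $x$ is a standard basis vector. Then $Zx$ is supported in one block. On that block it is zero, or all ones, or of the form $(1,\dots,1,\zeta,0,\dots,0)$ with $|\zeta|,|\zeta-1|\le1/\beta$. Its entry at the node lies in $[-1,1]$, which gives (H2). The left side of (H1) is at most
\[
\frac{3n}{\beta^2}=\max\Bigl\{12n,\ \frac{108n^3}{\log^2d}\Bigr\}\le864\kappa .
\]

\paragraph{Condition (H3).} For $t\in I_j$, let $\pi_t$ be the uniform probability vector on the live set just after step $t$. For $s\in I_j$ with $s\le t$, the vector $\phi_s$ equals one on this set. For $s\in I_j$ with $s>t$, it is supported in this set and sums to zero. Hence $Z\pi_t$ is the indicator of $\{s\in I_j:s\le t\}$. It follows that
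\[
\chi^j=Z\Bigl(\pi_{jn}-\frac1n\sum_{t\in I_j\setminus\{jn\}}\pi_t+\frac1n\sum_{t\in I_{j+1}\setminus\{(j+1)n\}}\pi_t\Bigr).
\]
The vector in parentheses has $\ell_1$ norm at most $3$.

\paragraph{Part (b).} The Euclidean subspace has dimension at least $K\kappa\ge2N+2$. So we can choose in it, one at a time, orthonormal vectors $o_0,\dots,o_N$ such that $o_t$ vanishes on $x^0,\dots,x^t$. Put $\phi_t=o_t$ at nodes and $\phi_t=\sqrt n\,o_t$ elsewhere. Since $\norm{\sum_tc_to_t}_*\le|c|$, the $o_t$ form a Bessel sequence. This gives (H2), and bounds the left side of (H1) by $4n^2\norm x^2\le16\kappa\norm x^2$.

Since $\norm{\sum_tc_to_t}_*\ge|c|/2$, the Hahn--Banach theorem shows that every $c\in\R^{N+1}$ equals $(\ip{o_t}x)_t$ for some $x$ with $\norm x\le2|c|$. Take $c_t=\chi^j_t$ at nodes and $c_t=\chi^j_t/\sqrt n$ elsewhere. Then $Zx=\chi^j$ and $|c|^2\le3$, which gives (H3). \qed

\subsection{Proof of Theorems~\ref{thm:one} and~\ref{thm:p}}
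\paragraph{Theorem~\ref{thm:one}.} Proposition~\ref{prop:regret}(a) and Theorem~\ref{thm:upper} give $\Comp_k(\ell_1^d)\lesssim K(\kappa\log^2d)^{1/3}$. A steepest descent step of length $1/\kappa$ lowers $f$ by at least $1/(2\kappa)$ whenever $\norm{\nabla f}_*>1$. So also $\Comp_k(\ell_1^d)\lesssim K\kappa$. Since $m-1\asymp K$, Propositions~\ref{prop:chain} and~\ref{prop:hide}(a) give the matching lower bound.

\paragraph{Upper bounds in Theorem~\ref{thm:p}.} For $\ell_\infty^d$, combine Proposition~\ref{prop:regret}(b) with Theorem~\ref{thm:upper}. For $1<p<\infty$, use Proposition~\ref{prop:regret}(c) and the following two facts.
\begin{itemize}
\item $\UMD_q(\R)=\max\{p,q\}-1$ \citep{burkholder}. Summing over coordinates gives the same bound for $\ell_q^d$.
\item The Schatten $q$-class has $\UMD_q\lesssim\max\{p,q\}$ in every dimension \citep{randri}.
\end{itemize}
Matrices in part (b) have rank at most $d_1$. So each Schatten norm on them is within a factor $\exp(1)$ of one with $\max\{p,q\}\le2+\log d_1$, and such a change of norm alters UMD constants by at most that factor. This gives the bound with $\log(2d_1)$.

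\paragraph{Lower bounds in Theorem~\ref{thm:p}.} For $1\le q<\infty$, the space $\ell_q^d$ has a $2$-Euclidean subspace of dimension at least $c(q)\,d^{\min\{1,2/q\}}$, where $c(q)>0$ \citep{flm}. In any Schatten norm, the matrices supported on one row form a Euclidean subspace of dimension $d_2$. In both cases Propositions~\ref{prop:chain} and~\ref{prop:hide}(b) give $\Comp_k(X)\gtrsim K\sqrt\kappa$. \qed

\subsection{Scope of the results and future directions}
The results count oracle queries in exact arithmetic. In $\ell_1^d$ each iteration also takes polynomially many arithmetic operations, since the learner is explicit and Test~2 only needs to be checked at the $d$ basis vectors. We make no running-time claim for the other norms.

Three questions remain open here. The lower bounds are for deterministic algorithms, and we do not prove them for randomized ones. For the spectral and nuclear norms, the two sides of Theorem~\ref{thm:p}(b) differ by a factor $\log(2d_1)$. Finally, we do not know whether a single geometric quantity determines the complexity in every norm.

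\end{document}
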